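\documentclass[11pt]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\Ker}{\mathsf{Ker}}
\newcommand{\Aut}{\mathsf{Aut}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\done}{\hspace*{\fill}$\square$\medskip}

\begin{document}

\title[Smallest Stencils and the Coarsest Lattice]{A Smallest Stencil Generates the Coarsest Lattice of a Linear Multidimensional System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the solutions of finitely many linear partial difference equations on $\Z^n$, with constant coefficients in a field. Pal and Shankar proved that there is a unique coarsest sublattice from which such a system can be reconstructed. This paper proves their theorem by one counting step, which also identifies the sublattice: choose defining equations that together involve as few lattice points as possible, one of them the origin, and take the sublattice that these points generate. Their Galois criterion follows for a sublattice $\T$ of any rank, provided the field is algebraically closed and its characteristic does not divide the order of the torsion subgroup of $\Z^n/\T$.
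\end{abstract}

\maketitle

\section{introduction}

In this paper we give a short proof of the theorem of Pal and Shankar \cite[Theorem 6.1]{ps} that a linear $n$-D system has a coarsest lattice of definition. Such a system consists of the functions on $\Z^n$, called trajectories, that satisfy finitely many linear difference equations with constant coefficients in a field. It can be {\it reconstructed} from a sublattice if its trajectories are obtained by choosing a trajectory of the restricted system independently on each coset. The theorem says that there is a unique coarsest sublattice for which this is possible.

An example shows the idea of the proof. Let $\sigma_1,\sigma_2$ be the shifts on $\Z^2$. The laws $1+\sigma_1\sigma_2$ and $\sigma_1-\sigma_1\sigma_2^2$ together involve the points $(0,0),(1,1),(1,0),(1,2)$, and we call this set a {\it stencil} of the system they define. It generates all of $\Z^2$. But the second law can be shifted to $1-\sigma_2^2$, and then the stencil has only three points, which generate a sublattice of index 2. In general, suppose that a system can be reconstructed from a sublattice, and that a stencil containing the origin does not lie in it. Then the part of the stencil outside the sublattice can be cut off and shifted to meet the origin, which saves a point. So a stencil with the fewest points lies in every such sublattice, and generates the coarsest one.

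The proof in \cite{ps} treats the intersection of two sublattices by the Smith form and an induction with the Five Lemma. It then handles descending chains by a Galois correspondence and a limiting argument. The shortest earlier route that we know comes from group rings, where the coarsest lattice of an ideal is called its {\it controller}; see Passman \cite[Chapter 8]{p}, and Ardakov \cite{a} for completed group rings. That argument applies equally to submodules. It has four steps:
\begin{itemize}
\item[(a)] if the system can be reconstructed from a sublattice, then truncating a law to this sublattice gives a law;
\item[(b)] conversely, this truncation property implies reconstruction;
\item[(c)] truncations compose, so the property passes to finite intersections;
\item[(d)] on the support of any one law, an infinite intersection agrees with a finite one, so the property passes to all intersections.
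\end{itemize}
We keep the observation (a), and replace the other three steps by the fact that two overlapping finite sets have a union smaller than the sum of their sizes. We never intersect a family of sublattices, and our sublattice has the reconstruction property by its very definition. What makes this possible is that a system has finitely many defining equations, a fact that the controller argument does not use.

The ingredients have precedents. Choosing an element of minimal support is a standard device in group rings \cite{p}; here we minimise the joint support of a whole generating set. In symbolic dynamics reconstruction is known as free extension, and Salo \cite[Lemma 2]{sa} replaces a window of a free extension by a window inside the subgroup, to show that the property of being of finite type descends; see also Raymond \cite[Lemma 3.11]{r}. We have not seen elsewhere the statement that a stencil of least cardinality generates the coarsest lattice.

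Section 2 sets up notation and translates reconstruction into a condition on laws. Section 3 proves the theorem, over any field, and gives examples. Section 4, which is not needed for that proof, deduces the Galois criterion of \cite{ps} and removes its full rank hypothesis, under corresponding restrictions on the field. No result of \cite{ps} or of the other references is assumed.

\section{systems and their sublattices}

We largely use the notation of \cite{ps}. Let $F$ be a field, $\LL=\Z^n$, and $A=F[\sigma_1^{\pm1},\ldots,\sigma_n^{\pm1}]$. An element of $A^k$ is a finite sum $p=\sum_{x\in\LL}p_x\sigma^x$ with $p_x\in F^k$. Its support is $\{x \mid p_x\neq0\}$, and its {\it part} on a set $X\subset\LL$ is $p|_X=\sum_{x\in X}p_x\sigma^x$. It acts on the space $\F_\LL^k$ of all functions $f:\LL\to F^k$ by
\[(pf)(y)=\sum_x p_x\cdot f(x+y).\]
Similarly $(\sigma^xf)(y)=f(x+y)$.

Let $P\subset A^k$ be the submodule generated by finitely many equations; as $A$ is Noetherian, every submodule is of this form. The elements of $P$ are the {\it laws} of the system
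\[\Ker_{\F_\LL}(P)=\{f\in\F_\LL^k \mid pf=0 \text{ for all } p\in P\}.\]
The submodule $P$ is {\it constant} if it is generated by elements of $F^k$.

Let $\T$ be a sublattice, that is, a subgroup of $\LL$ of any rank. A sublattice contained in $\T$ is said to be coarser than $\T$. Let $A_T\subset A$ be the ring of operators supported in $\T$, let $P^c=P\cap A_T^k$, and let $P^{ce}$ be the $A$-submodule generated by $P^c$. The {\it contraction} of the system to $\T$ is $\Ker_{\F_\T}(P^c)$, the space of functions $\T\to F^k$ that satisfy the laws in $P^c$. The {\it extension} of this contraction to $\LL$ is $\Ker_{\F_\LL}(P^{ce})$.

\begin{definition}
A system can be reconstructed from $\T$ if it equals the extension of its contraction to $\T$.
\end{definition}

This is the notion used in \cite{ps}. The following standard facts (compare \cite[Sections 2 and 3]{ps}) explain it in terms of laws and of trajectories. Only (i) is used later.

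\begin{proposition}
(i) The system $\Ker_{\F_\LL}(P)$ can be reconstructed from $\T$ if and only if $P$ is generated by laws supported in $\T$.

(ii) The contraction consists of the restrictions to $\T$ of the trajectories of $\Ker_{\F_\LL}(P)$. Its extension consists of all $f$ such that $(\sigma^xf)|_\T$ lies in the contraction for every $x\in\LL$.
\end{proposition}

\noindent Proof: (i) The pairing $\langle p,f\rangle=\sum_xp_x\cdot f(x)$ identifies $\F_\LL^k$ with the dual of the vector space $A^k$. As $(pf)(y)=\langle\sigma^yp,f\rangle$, the system is the annihilator of $P$. Distinct subspaces have distinct annihilators, so $P$ and $P^{ce}$ define the same system exactly when $P=P^{ce}$.

(ii) In the same way, the contraction is the dual of $A_T^k/P^c$. This is a subspace of $A^k/P$, so its functionals are exactly the restrictions of those on $A^k/P$. The second statement holds because $P^{ce}$ is spanned by the $\sigma^xq$ with $q\in P^c$, and $\langle\sigma^xq,f\rangle=\langle q,(\sigma^xf)|_\T\rangle$. \done

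\section{the lattice generated by a smallest stencil}

\begin{definition}
A stencil of $P$ is a finite set $E\subset\LL$, containing $0$, such that $P$ is generated by laws supported in $E$. It is a smallest stencil if no stencil of $P$ has fewer points.
\end{definition}

The supports of finitely many generators, together with $0$, form a stencil. Hence a smallest stencil exists.

\begin{theorem}
Let $F$ be any field and $P$ a submodule of $A^k$. Let $\Sb$ be the sublattice generated by a smallest stencil $E$ of $P$. Then $\Ker_{\F_\LL}(P)$ can be reconstructed from a sublattice $\T$ if and only if $\Sb\subset\T$.

Thus $\Sb$ is the unique coarsest sublattice from which the system can be reconstructed. If $P$ is constant, then $\Sb=0$, and the system can be reconstructed from every sublattice. Otherwise $\Sb$ has rank at least $1$.
\end{theorem}

\noindent Proof: By Proposition 2.1(i), we must show that $P$ is generated by laws supported in $\T$ if and only if $E\subset\T$. If $E\subset\T$, then it is so generated, by the definition of a stencil.

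Conversely, suppose that $P$ is generated by laws supported in $\T$. Every law $p$ is a sum of shifts of such laws, and each summand is supported either in $\T$ or in its complement. Hence the parts $p'=p|_\T$ and $p''=p-p'$ are both laws. Suppose there is a point $z\in E\setminus\T$. Replace each generator $p$ supported in $E$ by the two laws $p'$ and $\sigma^{-z}p''$. The new laws still generate $P$, and they are supported in
\[(E\cap\T)\ \cup\ \big((E\setminus\T)-z\big).\]
The sizes of these two sets add up to $|E|$, and both sets contain $0$. Their union is therefore a stencil with fewer points than $E$, a contradiction. So $E\subset\T$.

Finally, $P$ is constant exactly when $\{0\}$ is a stencil, that is, when $\Sb=0$. \done

\noindent Remark 3.1. The proof also finds $\Sb$ from any finite set of generators, supported in any stencil $E$. Call a set $X$ with $0\in X\subsetneq E$ a {\it cut} if $p|_X\in P$ for each of these generators $p$. If there is a cut, then the replacement above, with $X$ in place of $\T$, gives generators on a stencil with fewer points. After at most $|E|-1$ replacements we reach a stencil $E'$ with no cut. Then $E'\subset\Sb$, since otherwise $E'\cap\Sb$ would be a cut. By the theorem, the sublattice generated by $E'$ also contains $\Sb$, and so equals it. Finding a cut takes finitely many tests of membership in $P$; we make no claim of efficiency.

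\medskip
\noindent {\bf Example 3.1.} Let $n=2$, and let $P$ be the ideal generated by $1+\sigma_1\sigma_2$ and $1+\sigma_1\sigma_2+\sigma_1-\sigma_1\sigma_2^2$, with the stencil $\{(0,0),(1,1),(1,0),(1,2)\}$. The set $\{(0,0),(1,1)\}$ is a cut. Taking $z=(1,0)$ gives the generators $1+\sigma_1\sigma_2$ and $1-\sigma_2^2$ of the introduction. A further cut would put $1$ in $P$, which is impossible because both generators vanish at $(\sigma_1,\sigma_2)=(-1,1)$. Hence $\Sb$ is generated by $(1,1)$ and $(0,2)$.

\medskip
\noindent {\bf Example 3.2.} Let $P\subset A^k$ be generated by one nonzero law $p$, shifted so that its support $E$ contains $0$. A cut $X$ would give $p|_X=ap$ for some nonzero $a\in A$. Comparing the highest and lowest powers of each $\sigma_i$ on the two sides shows that $a\in F$, contradicting $X\neq E$. So the support of $p$ generates $\Sb$. For $p=1+\sigma_1\sigma_2$ this gives the sublattice generated by $(1,1)$, which is obtained in \cite[Example 6.2]{ps} as an infinite intersection of full rank sublattices.

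\section{the galois criterion in every rank}

We continue to write $\Sb$ for the coarsest lattice of $P$. An $F$-algebra automorphism $g$ of $A$ acts on $A^k$ coordinatewise. As $g(ap)=g(a)g(p)$, we have $g(P)=P$ whenever $g$ fixes each member of a set of generators of $P$. Let $\Aut_{A_T}(A)$ be the group of automorphisms that fix $A_T$ pointwise.

A character, that is, a homomorphism $\chi:\LL\to F^*$, defines an automorphism $g_\chi$ by $g_\chi(\sigma^x)=\chi(x)\sigma^x$. The use of such automorphisms to detect controlling subgroups is classical; compare Passman's theorem on characteristic ideals, recalled in \cite{si}.

\begin{proposition}
Over any field $F$, $g_\chi(P)=P$ if and only if $\chi$ is trivial on $\Sb$.
\end{proposition}

\noindent Proof: If $\chi$ is trivial on $\Sb$, then $g_\chi$ fixes the laws supported in $\Sb$, and these generate $P$.

Conversely, let $g_\chi(P)=P$, and let $\T$ be the kernel of $\chi$. The nonzero parts of a law $p$ on the cosets of $\T$ are eigenvectors of $g_\chi$ with distinct eigenvalues. The part with eigenvalue $\lambda$ is obtained by applying $\prod_{\mu\neq\lambda}(g_\chi-\mu)/(\lambda-\mu)$ to $p$, where $\mu$ runs over the eigenvalues of the other parts. It is therefore a law, and a shift of it is supported in $\T$. So $P$ is generated by laws supported in $\T$, and $\Sb\subset\T$ by Theorem 3.1. \done

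\begin{theorem}
Let $\T$ be a sublattice of any rank. Suppose that $F$ is algebraically closed, and that its characteristic is $0$ or does not divide the order of the torsion subgroup of $\LL/\T$. Then $\Ker_{\F_\LL}(P)$ can be reconstructed from $\T$ if and only if $P$ is invariant under $\Aut_{A_T}(A)$.
\end{theorem}

\noindent Proof: If the system can be reconstructed from $\T$, then $P$ has generators in $A_T^k$, and the group fixes them.

Otherwise there is an $x\in\Sb\setminus\T$, by Theorem 3.1. Write $\LL/\T$ as a direct sum of cyclic groups. The image of $x$ is nonzero in one of them, and hence in a quotient $\Z/m\Z$ of $\LL/\T$ with $m$ invertible in $F$ (for an infinite summand, take $m$ to be a large prime). Identify this quotient with the group of $m$-th roots of unity in $F$. This gives a character $\chi$, trivial on $\T$, with $\chi(x)\neq1$. Then $g_\chi\in\Aut_{A_T}(A)$, and $g_\chi(P)\neq P$ by Proposition 4.1. \done

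\noindent Remark 4.1. The full rank case is \cite[Theorem 5.1]{ps}. The condition on the characteristic cannot be dropped. In characteristic $\ell>0$, take $n=1$ and $\T=\ell\Z$. An automorphism that fixes $\sigma^\ell$ fixes $\sigma$, so every ideal is invariant. But the coarsest lattice of the ideal $(1-\sigma)$ is $\Z$, by Example 3.2.

\section{concluding remarks}

Pal and Shankar propose the coarsest lattice as a measure of the complexity of a system. Theorem 3.1 connects it with a more elementary measure, the number of lattice points that the equations involve: any choice of equations that minimises this number already lies, after a shift, on the coarsest lattice.

The count needs a finite stencil. It therefore does not replace the controller argument for ideals of general group rings, which need not be finitely generated. For $n$-D systems this is no restriction.

\end{document}
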